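\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\poly}{poly}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\tp}{\mathsf{T}}

\begin{document}

\title{Short Keys Suffice for Private-Key Quantum Money\\ When Quantum Memory Is Bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aaronson's tradeoff theorem for private-key quantum money says that a bank with an $m$-bit key can be cheated by anyone who has $\poly(m)$ bills and unlimited time. We show that the counterfeiter needs to hold those bills \textit{simultaneously}. Suppose it can store only $S$ qubits between visits to the bank, but has unlimited classical memory and computing power. For every security parameter $\lambda\geq5$ and bill size $81\lambda\leq d\leq2^{\lambda}$, we give an explicit scheme with $d$-qubit bills and a fixed key of
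\[
O\left(\lambda\left(1+S/d\right)\right)
\]
bits, which withstands $2^{\lambda}$ minting and verification requests except with probability $2^{-\lambda}$. Verification consumes the bill, the bank keeps no records, and there is no computational assumption. A bill can be exponentially smaller than the counterfeiter's memory. Whenever $S/d<2^{\lambda-1}$, the key length is optimal up to a constant factor among schemes that always accept genuine bills. Against the same adversaries, the construction also gives stateless authenticated encryption of classical messages, with short quantum ciphertexts and a key that can be reused exponentially many times.
\end{abstract}

\section{Introduction\label{INTRO}}

In unconditionally secure cryptography, keys wear out. Each use of a key reveals something about it, and an adversary with unlimited time eventually assembles the pieces. So the key has to grow with the number of uses, unless we're willing to assume that assembling the pieces is computationally hard.

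Quantum money once looked as if it might be an exception, since a quantum bill can't be read without being damaged. But the bank in Wiesner's scheme \cite{wiesner} stores a separate secret for each bill it has ever issued, and Bennett et al.\ \cite{bbbw} could shrink that database only by using a pseudorandom function. Aaronson \cite{aar} proved that this was unavoidable. By his \textit{tradeoff theorem}, any scheme with an $m$-bit key and $d$-qubit bills can be broken using $\widetilde{O}(dm^{4})$ bills and exponential time. This was the question that led him to shadow tomography. Recent dimension-free algorithms for shadow tomography \cite{gpstw,jhl} bring the number of bills down to $O(m^{2})$, for constant success probability. The usual conclusion is that a bank needs either a huge database or a computational assumption.

These attacks have something in common, though: they measure many bills jointly. A classical eavesdropper who has \textit{seen} a billion messages can simply write them all down. A counterfeiter through whose hands a billion quantum bills have passed is in a very different position from one who holds them all at once, and quantum storage is far scarcer than either classical storage or computing time. So we can ask: \textit{does the bank's key have to grow with the number of bills it issues, or only with the number that fit in a counterfeiter's wallet?}

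\subsection{Our Result\label{RESULT}}

Call an adversary \textit{$S$-bounded} if it keeps at most $S$ qubits from one request to the next. Its classical memory and its running time are unlimited, and so is the quantum workspace it uses during any single request. Section \ref{PRELIM} has the formal definition. If several parties collude, then $S$ bounds their pooled memory.

\begin{problem}[Money with a Fixed Key]\label{theprob}
A bank holds a random secret key $k\in\{0,1\}^{m}$ and remembers nothing else. On request, it mints a bill, consisting of a classical serial number and $d$ qubits. Also on request, it takes in an alleged bill, which it doesn't return, and announces whether it accepts. A counterfeiter wins if at some point it has had more bills accepted than it has received. The scheme is $(\lambda,S)$-secure if every $S$-bounded counterfeiter that makes at most $2^{\lambda}$ requests wins with probability at most $2^{-\lambda}$. Achieve this with $m$ as small as possible, while accepting genuine bills.
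\end{problem}

Nothing is lost by having the bank keep the bill, since after accepting one it can mint a replacement.

With an independent secret for each bill, the key would have $2^{\Omega(\lambda)}$ bits. When $S$ is unlimited, the tradeoff theorem says that an exponentially long key is necessary. Our main result is that any bound on $S$ can be turned into a bound on the key.

\begin{theorem}[Short-Key Theorem]\label{main}
For all $\lambda\geq5$, $81\lambda\leq d\leq2^{\lambda}$, and $S\geq0$, there is a $(\lambda,S)$-secure scheme with $d$-qubit bills, $4\lambda$-bit serial numbers, and key length
\[
m=O\left(\lambda\left(1+\frac{S}{d}\right)\right).
\]
Genuine bills are always accepted. Minting and verification take $\poly(d,m)$ time, and their quantum part is a Clifford circuit on $d$ qubits.
\end{theorem}

An entropy argument gives a matching lower bound.

\begin{theorem}\label{lower}
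Let $w:=\lfloor S/d\rfloor<2^{\lambda-1}$. Consider any $(\lambda,S)$-secure scheme with $d$-qubit bills, in which $w+1$ genuine bills are all accepted with probability at least $1-2^{-\lambda}$. Then $m\geq(\lambda-2)(w+1)$.
\end{theorem}

So in this range of parameters, the answer to Problem \ref{theprob} is $\Theta(\lambda(w+1))$, where $w$ is the number of bills that fit in the counterfeiter's wallet. Up to constant factors, a key long enough to protect one walletful of bills is long enough to protect $2^{\lambda}$ of them.

Two settings of the parameters are worth spelling out. With $d=81\lambda$, the key has $O(\lambda+S)$ bits, while the bills and the bank's quantum computer have $O(\lambda)$ qubits \textit{however large $S$ is}. To defend against a larger quantum computer, the bank only needs a longer classical key. With $d\approx\sqrt{\lambda S}$, where $81^{2}\lambda\leq S\leq2^{\lambda}$, the key and the bills both have size $O(\sqrt{\lambda S})$. For fixed $\lambda$, the counterfeiter then needs quadratically more qubits than the bank has bits.

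Why doesn't Theorem \ref{main} follow from known results on bounded quantum storage? Those results work by sending the adversary more qubits than it can hold \cite{dfss}. That's of little use for money, since a bill too large for the counterfeiter is presumably too large for the customers. Our counterfeiter can keep many entire bills, in perfect condition, for as long as it likes.

And why not just replace the pseudorandom function of \cite{bbbw} by a $j$-wise independent one? With Wiesner's bills, that fails even when $S=0$: measuring a bill reveals a little about the key, and the counterfeiter can keep notes. We could try bills that reveal almost nothing when measured one at a time, but two problems would remain. First, the counterfeiter needn't use its memory to store whole bills. It can maintain a running quantum summary of all the bills it has seen, and their secrets are related by simple linear equations. Second, it can tamper with a bill, submit it, and learn from the bank's reaction. Attacks of that kind are a well-known weakness of Wiesner's scheme (see \cite{ac}). We have to rule out both, over exponentially many rounds.

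\subsection{Techniques\label{TECHNIQUES}}

The scheme is simple. The key is a random polynomial $h$ of degree $O(1+S/d)$. For serial number $s$, the value $h(s)$ is a short seed, which selects a basis of the $d$-qubit space and $O(\lambda)$ parity checks. The bill is a random string that satisfies the checks, encoded in that basis. The analysis has three parts.

The first part is the \textit{Wallet Lemma} (Section \ref{WALLET}). Suppose an $S$-qubit memory is entangled with many registers of at least $d$ qubits each, and we pick a pseudorandom Pauli operator on each register. How well can the memory predict the product of these operators? We show that it gets about $S/d$ registers for free, and that each further register shrinks its advantage by an exponential factor.

The second part is to bring the counterfeiter into that form. Pretend for now that $h$ is a truly random function. We replace each bill by halves of EPR pairs, fix the bank's answers in advance, and postpone all of its measurements. The dependence on $h(s)$ is then confined to one operator, applied at the end to registers that the bank kept. We show that this operator is a test for the EPR pairs, plus terms that the Wallet Lemma can handle. It follows that the counterfeiter's state at any time, viewed as a function of $h$, has almost no component that involves more than $O(1+S/d)$ serial numbers jointly.

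The third part is to pass to the actual $h$. A function that's \textit{close} to low degree on random inputs needn't be fooled by bounded independence, since its errors could be concentrated on the few inputs that we actually use. We get around this by truncating the degree after every request. One request involves one serial number, so the new error at each step is itself a function of low degree. Its size can therefore be computed as if $h$ were truly random. Old errors never grow, because quantum operations contract the trace norm.

\subsection{Comparison with Related Work\label{RELATED}}

The bounded-quantum-storage model is due to Damg\aa rd, Fehr, Salvail, and Schaffner \cite{dfss}. Reusable keys are known in that model, for identification \cite{dfss2}, and for encryption and authentication in work of Barhoush and Salvail \cite{bs}. There the quantum communication grows with the adversary's memory. To our knowledge, ours is the first scheme with a fixed, exponentially reusable key in which each transmission fits in that memory many times over, and the adversary's classical resources are unlimited.

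\textit{Key recycling} \cite{dps,fs} needs no memory bound, but it reuses the whole key only after the receiver confirms that a message arrived undisturbed. A bank gets no such confirmation for a bill that a counterfeiter has measured and thrown away. \textit{Locking} \cite{dhlst,hlsw} lets a short key hide a long message from an adversary who measures before learning the key. Our bills rely on the same phenomenon, but it doesn't by itself address a persistent quantum memory or a verification oracle.

The closest classical analogue is due to Raz \cite{raz}: an $n$-bit key can encrypt exponentially many bits, with $O(n)$-bit ciphertexts, against adversaries with a small constant times $n^{2}$ bits of memory. Liu, Raz, and Zhan \cite{lrz} extend the underlying lower bound to learners whose classical and quantum memories are both bounded. Classical memory is unlimited in the shadow tomography lower bounds of Chen, Cotler, Huang, and Li \cite{cchl}, but there the quantum memory is smaller than one copy of the state, and the learner is passive.

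Several of our ingredients are borrowed. A single bill is essentially a stabilizer authentication code in the sense of Barnum et al.\ \cite{bcgst}, applied to a maximally mixed state. Small-bias sets of Pauli operators were used by Ambainis and Smith \cite{as}. The Wallet Lemma is close in spirit to the entanglement sampling of Dupuis, Fawzi, and Wehner \cite{dfw}. Our truncation argument was suggested by the results of Haramaty, Lee, and Viola \cite{hlv} and Forbes and Kelley \cite{fk}, that bounded independence plus noise fools small-space classical algorithms. Finally, Theorem \ref{lower} is the standard entropy bound for authentication (see \cite{maurer}) combined with the recovery theorem of Fawzi and Renner \cite{fr}. We include it to show that Theorem \ref{main} is tight.

\section{Motivation\label{MOTIV}}

Theorem \ref{main} is a special case of a statement about secret-key cryptography in general. Consider an encryption scheme with $\ell$-bit classical plaintexts and $d$-qubit ciphertexts. Each ciphertext comes with a public \textit{nonce} $s\in\{0,1\}^{4\lambda}$, which plays the role of the serial number. An adversary can ask for the encryption of any plaintext $\mu$, under any nonce that hasn't been used for encryption before. It can also submit any nonce and any $d$ qubits for decryption. The qubits are consumed, and the answer is a plaintext or the rejection symbol $\bot$. We'll continue to call the party who answers these requests the bank.

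We compare the real bank to an \textit{ideal bank}, which has no key but has unlimited quantum memory. To encrypt $\mu$ under nonce $s$, the ideal bank prepares $d$ EPR pairs, hands over one half of each, and stores the other halves along with $\mu$. To decrypt under a nonce that has been used for encryption and not yet accepted, it measures whether the submitted and stored qubits form $d$ EPR pairs, and answers $\mu$ if they do. In every other case it answers $\bot$.

\begin{theorem}[Reusable Authenticated Encryption]\label{channel}
For all $\lambda\geq5$, $\ell\geq0$, $d\geq81(\lambda+\ell)$, and $S\geq0$, there is a stateless, polynomial-time, perfectly correct scheme as above, with key length
\[
O\left((\lambda+\ell+\log d)\left(1+\frac{S}{d}\right)\right),
\]
and the following property. For any $S$-bounded adversary making at most $2^{\lambda}$ requests, let $\mathcal{R}_{k}$ be the distribution of its classical output when the key is $k$, and let $\mathcal{I}$ be the distribution with the ideal bank. Then the variation distance between $\mathcal{R}_{k}$ and $\mathcal{I}$, averaged over $k$, is at most $2^{-2\lambda}$.
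\end{theorem}

We'll prove this in Section \ref{MAINSEC}. Here are some consequences.\bigskip

\textbf{Quantum money.} Take $\ell=0$, and let a bill be an encryption of the empty string under a uniformly random nonce. Among $2^{\lambda}$ bills, a nonce repeats with probability at most $2^{-2\lambda}$. Apart from that event, a counterfeiter is an adversary of the kind in Theorem \ref{channel}. The ideal bank accepts each nonce at most once, and only after issuing it, so against the ideal bank the counterfeiter never wins. Against the real bank it therefore wins with probability at most $2\cdot2^{-2\lambda}\leq2^{-\lambda}$. Together with the description of the scheme in Section \ref{SCHEME}, this proves Theorem \ref{main}.

Bills in the hands of honest customers don't count toward $S$, provided that a customer who is paid exchanges the payment at the bank right away. Each bill that such a customer holds is untouched, and minting doesn't change the bank. So we can regard the bill as being minted at the moment it first reaches the counterfeiter. The money supply can thus be exponentially larger than both the key and the wallet.\bigskip

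\textbf{Encryption.} With the ideal bank, ciphertexts are independent of plaintexts, forgeries are rejected, and no ciphertext is accepted twice. So Theorem \ref{channel} gives secrecy and authenticity under chosen-ciphertext attack, for a total amount of plaintext that can be exponential in the key length. It also protects against replays, even though the receiver doesn't remember what it has received. Moreover, since $\mathcal{I}$ doesn't depend on $k$, the adversary's final classical record is nearly independent of the key. Once the adversary has measured its memory, the key can be retired and even published, and the record is still useless.\bigskip

\textbf{A fast bank.} When $S$ is huge, the bank doesn't have to read its whole key on each request.

\begin{corollary}\label{fast}
For every constant $\alpha>0$, and all $\lambda\geq5$ and $S\leq2^{\lambda}$, there is a $(\lambda,S)$-secure scheme with $81\lambda$-qubit bills and a key of $(1+S)^{1+\alpha}\poly(\lambda)$ bits, in which minting and verification take $\poly(\lambda)$ time given random access to the key.
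\end{corollary}

\begin{proof}
The proof of Theorem \ref{channel} uses the key only as a $j$-wise independent function from nonces to $O(\lambda)$-bit seeds, where $j=\lceil8S/d\rceil+3$. Guruswami, Umans, and Vadhan \cite{guv} give a bipartite graph with $2^{4\lambda}$ left vertices, left degree $\Delta=\poly(\lambda)$, and at most $\Delta^{2}j^{1+\alpha}$ right vertices, in which any $i\leq j$ left vertices have at least $3\Delta i/4$ neighbors. Neighbors are computable in $\poly(\lambda)$ time. Put an independent random seed on each right vertex, and let $h(s)$ be the XOR of the seeds along the edges out of $s$. Every nonempty set of at most $j$ nonces has a neighbor that it reaches by exactly one edge, so $h$ is $j$-wise independent.
\end{proof}

\section{Preliminaries\label{PRELIM}}

We write $\Vert\cdot\Vert$ for the operator norm and $\Vert\cdot\Vert_{p}$ for the Schatten $p$-norm. The Hilbert--Schmidt inner product is $\langle A,B\rangle=\Tr(A^{\dagger}B)$. A completely positive map that doesn't increase the trace also doesn't increase $\Vert\cdot\Vert_{1}$ on Hermitian matrices. All systems are finite-dimensional.

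An \textit{$S$-bounded adversary} runs in rounds. Between rounds it holds $S$ qubits and a classical \textit{record} of any length. In each round it applies an arbitrary quantum operation, with any amount of workspace, which produces one classical request and, if needed, $d$ qubits to submit. It receives the bank's reply. It then applies another arbitrary operation, which extends the record and leaves $S$ qubits. We assume without loss of generality that the record includes all requests and all classical replies. In the last round the adversary leaves no qubits, and its output is the record.

A \textit{Pauli} on $r$ qubits is a tensor product of the matrices $I,\mathsf{X},\mathsf{Y},\mathsf{Z}$, with a sign. It's proportional to $\mathsf{X}^{x}\mathsf{Z}^{y}$ for a unique \textit{label} $(x,y)\in\F_{2}^{2r}$, and transposing it doesn't change the label. The unsigned Paulis $P_{e}$ form an orthogonal basis for the matrices. If $P$ has label $v$, then $PP_{e}P=(-1)^{[v,e]}P_{e}$, where $[\cdot,\cdot]$ is a nondegenerate bilinear form.

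Let $\ket{\Phi}$ be the state of $d$ EPR pairs, shared between registers $R$ and $B$, and let $\Phi$ be the projector onto it. The states $\ket{\Phi_{e}}:=(I\otimes P_{e})\ket{\Phi}$ form the Bell basis. For any matrix $A$, any Pauli $P$ with label $v$, and any third register $B'$,
\begin{equation}
\Tr_{R}\left[(A^{\tp}\otimes I)\Phi\right]=\frac{A}{2^{d}},\qquad(P^{\tp}\otimes P)\ket{\Phi_{e}}=(-1)^{[v,e]}\ket{\Phi_{e}},\qquad\Vert\Phi_{RB}\Phi_{RB'}\Vert=2^{-d}.\label{epr}
\end{equation}

A random string $x\in\F_{2}^{r}$ is \textit{$\eps$-biased} if $|\E(-1)^{\alpha\cdot x}|\leq\eps$ for all $\alpha\neq0$. Such a string takes any given value with probability at most $2^{-r}+\eps$, and its image under a surjective linear map is again $\eps$-biased.

\begin{lemma}[Naor and Naor \cite{nn}, Alon et al.\ \cite{aghp}]\label{smallbias}
An $\eps$-biased string of length $r$ can be generated from $O(\log(r/\eps))$ uniform bits, in $\poly(r,\log(1/\eps))$ time.
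\end{lemma}

Lastly, we'll need the \textit{Efron--Stein decomposition}. Let $\omega(h)$ be a vector-valued function of $h=(h(1),\ldots,h(N))$, and let $\E_{s}$ denote averaging over a uniform value of $h(s)$. For $J\subseteq[N]$, put
\[
\omega^{J}:=\prod_{s\in J}(1-\E_{s})\prod_{s\notin J}\E_{s}\,\omega.
\]
Then $\omega=\sum_{J}\omega^{J}$. This is the unique such decomposition in which $\omega^{J}$ depends only on the coordinates in $J$, and $\E_{s}\omega^{J}=0$ for all $s\in J$. We write $\omega^{<j}:=\sum_{|J|<j}\omega^{J}$.

\section{The Wallet Lemma\label{WALLET}}

Fix $d$, and fix $\eps$ with $2^{-d}\leq\eps<1$. We'll work with three kinds of random Hermitian operator $X$, each with a \textit{cost}.

\begin{enumerate}
\item[(P)] $X$ is a Pauli on a fixed set of at least $d$ qubits, and its label is $\eps$-biased. The cost is $\sqrt{2\eps}$.
\item[(D)] $X$ is the projector onto the span of a random subset of a fixed orthonormal basis, and each basis vector is included with probability at most $p$. The cost is $\sqrt{p}$.
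\item[(B)] $X$ is positive semidefinite. The cost is $\Vert\E X\Vert$.
\end{enumerate}

More generally, say that a random operator on a register \textit{has cost at most $c$} if it equals $\sum_{a}\gamma_{a}X_{a}$, where the $\gamma_{a}$'s are fixed reals, each $X_{a}$ is of one of these kinds on part of the register and is the identity on the rest, and $\sum_{a}|\gamma_{a}|\operatorname{cost}(X_{a})\leq c$. The $X_{a}$'s can be correlated arbitrarily.

The next lemma says that costs multiply, and that $S$ qubits of memory make up for only $O(S/d)$ of the factors.

\begin{lemma}[Wallet Lemma]\label{wallet}
Let $X_{1},\ldots,X_{r}$ be independent random operators on disjoint registers $Q_{1},\ldots,Q_{r}$, with costs at most $c_{1},\ldots,c_{r}$. Let $W\succeq0$ be a fixed operator on $Q=Q_{1}\cdots Q_{r}$ together with an $S$-qubit memory. Then
\[
\E\left\Vert\Tr_{Q}\left[W(X_{1}\otimes\cdots\otimes X_{r})\right]\right\Vert_{1}\leq\eps^{-S/(2d)}\,c_{1}\cdots c_{r}\,\Tr W.
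\]
\end{lemma}

\begin{proof}
By the triangle inequality, we can assume that each $X_{i}$ is of kind (P), (D), or (B). By tracing out the qubits where it was extended by the identity, we can assume that it acts on all of $Q_{i}$.

Next we remove kind (B). Condition on the values of those $X_{i}$'s, multiply $W$ by them, and trace out their registers. The result is an operator $W'\succeq0$, which is independent of the remaining $X_{i}$'s. By independence, $\E\Tr W'$ is at most $\Tr W$ times the product of the costs that we removed. So it suffices to treat kinds (P) and (D). By the spectral decomposition and the triangle inequality, we can also assume that $W$ is a pure state.

Let $\rho$ be the reduced state of $W$ on $Q$. Since its purifying system has $S$ qubits, $\rho$ has rank at most $2^{S}$, and so
\begin{equation}
\left(\Tr\sqrt{\rho}\right)^{2}\leq2^{S}.\label{rank}
\end{equation}
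Write $X:=X_{1}\otimes\cdots\otimes X_{r}$. In the Schmidt bases of $W$, the matrix $\Tr_{Q}[WX]$ is the transpose of $\sqrt{\rho}X\sqrt{\rho}$. H\"{o}lder's inequality gives
\[
\left\Vert\sqrt{\rho}X\sqrt{\rho}\right\Vert_{1}\leq\Vert\rho^{1/4}\Vert_{4}^{2}\,\Vert\rho^{1/4}X\rho^{1/4}\Vert_{2}=\sqrt{\Tr\left(\sqrt{\rho}X\sqrt{\rho}X\right)}.
\]
Therefore, with $\mathcal{N}_{i}(A):=\E[X_{i}AX_{i}]$,
\begin{equation}
\left(\E\Vert\Tr_{Q}[WX]\Vert_{1}\right)^{2}\leq\left\langle\sqrt{\rho},(\mathcal{N}_{1}\otimes\cdots\otimes\mathcal{N}_{r})(\sqrt{\rho})\right\rangle.\label{twirl}
\end{equation}

We view each $\mathcal{N}_{i}$ as a linear operator on Hilbert--Schmidt space. For kind (D), it multiplies each matrix unit of the fixed basis by a number in $[0,c_{i}^{2}]$, so its norm is at most $c_{i}^{2}$. For kind (P), it fixes the identity, and multiplies every other $P_{e}$ by a number in $[-\eps,\eps]$. So in that case $\mathcal{N}_{i}=\mathcal{P}_{i}+\mathcal{E}_{i}$, where $\mathcal{P}_{i}$ is the orthogonal projection onto multiples of the identity, and $\mathcal{E}_{i}$ has norm at most $\eps$.

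Suppose that $a$ of the operators are of kind (P), and let $C$ be the product of $c_{i}^{2}$ over those of kind (D). Expand (\ref{twirl}) into $2^{a}$ terms, according to the set $K$ of indices where we take $\mathcal{P}_{i}$. The term for $K$ has absolute value at most $C\eps^{a-|K|}\Vert\mathcal{P}_{K}(\sqrt{\rho})\Vert_{2}^{2}$, where $\mathcal{P}_{K}$ is the product of the $\mathcal{P}_{i}$'s with $i\in K$. The registers in $K$ have total dimension $D_{K}\geq2^{d|K|}$. Since $\Tr_{K}\sqrt{\rho}$ is positive semidefinite, (\ref{rank}) gives
\[
\Vert\mathcal{P}_{K}(\sqrt{\rho})\Vert_{2}^{2}=\frac{\Vert\Tr_{K}\sqrt{\rho}\Vert_{2}^{2}}{D_{K}}\leq\frac{(\Tr\sqrt{\rho})^{2}}{D_{K}}\leq2^{S-d|K|}.
\]
The same quantity is also at most $\Vert\sqrt{\rho}\Vert_{2}^{2}=1$. Now $\min\{1,y\}\leq y^{\theta}$ for all $\theta\in[0,1]$. Taking $\theta:=\log_{2}(1/\eps)/d$, we get $\Vert\mathcal{P}_{K}(\sqrt{\rho})\Vert_{2}^{2}\leq\eps^{|K|-S/d}$. So (\ref{twirl}) is at most $C(2\eps)^{a}\eps^{-S/d}$, and the lemma follows by taking square roots.
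\end{proof}

\section{Main Result\label{MAINSEC}}

We now prove Theorem \ref{channel}, and with it Theorem \ref{main}. We make no attempt to optimize constants. Throughout, set
\[
T:=2^{\lambda},\quad N:=2^{4\lambda},\quad n:=20(\lambda+\ell),\quad\eps:=2^{-3n},\quad\nu:=20\,T\,4^{\ell}\,2^{-n/2},\quad j:=\left\lceil\frac{8S}{d}\right\rceil+3.
\]
Here $T$ is the number of requests, $N$ the number of nonces, and $n$ the number of parity checks. Since $\lambda\geq5$, we have $d\geq4n+4$ and
\begin{equation}
N\nu=20\cdot2^{-5\lambda-8\ell}\leq2^{-n/5}\leq2^{-4\lambda}.\label{params}
\end{equation}

\subsection{The Scheme\label{SCHEME}}

Let $\delta:=2^{-4n-4}$. A uniformly random \textit{seed} $\kappa$ determines three independent objects:

\begin{itemize}
\item A symmetric matrix $A\in\F_{2}^{d\times d}$, whose entries on and above the diagonal form a $\delta$-biased string.
\item A matrix $L\in\F_{2}^{d\times n}$, whose entries form a $\delta$-biased string. If this matrix has rank less than $n$, we replace it by a fixed matrix of rank $n$.
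\item A uniform string $z\in\F_{2}^{n}$.
\end{itemize}

By Lemma \ref{smallbias}, a seed has $b=O(n+\log d)$ bits, and clearly $b\geq n\geq4\lambda$. The bank's key is a uniformly random polynomial $h$ of degree less than $j$ over $\F_{2^{b}}$. We identify the nonces with $N$ distinct field elements, and use the seed $h(s)$ for nonce $s$. So any $j$ nonces have independent uniform seeds, and the key has $jb$ bits, as promised.

Given a seed, let $U$ be the circuit that applies a Hadamard gate to every qubit, then a controlled-$\mathsf{Z}$ to each pair $i<i'$ with $A_{ii'}=1$, and then $\operatorname{diag}(1,\sqrt{-1})$ to each qubit $i$ with $A_{ii}=1$. For a plaintext $\mu$, let $\overline{\mu}:=\mu0^{n-\ell}$.

\begin{itemize}
\item To encrypt $\mu$, choose $u\in\F_{2}^{d}$ uniformly subject to $L^{\tp}u+z=\overline{\mu}$, and output $U\ket{u}$.
\item To decrypt, apply $U^{\dagger}$ and measure in the standard basis, obtaining $u$. If $L^{\tp}u+z=\overline{\mu}$ for some $\mu$, then answer $\mu$. Otherwise answer $\bot$.
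\end{itemize}

This is clearly efficient and perfectly correct. For $g\in\F_{2}^{n}$, define
\[
G_{g}:=(-1)^{z\cdot g}\,U\mathsf{Z}^{Lg}U^{\dagger},
\]
which is a Pauli with label $(Lg,ALg)$. The answer $\mu$ corresponds to the projector
\[
\Pi_{\mu}=2^{-n}\sum_{g}(-1)^{g\cdot\overline{\mu}}G_{g},
\]
and an encryption of $\mu$ is the mixed state $2^{n-d}\Pi_{\mu}$. We also write $\Pi:=\sum_{\mu}\Pi_{\mu}$ for the accepting projector, and $Y_{\mu}:=2^{n}\Pi_{\mu}^{\tp}$.

\begin{lemma}\label{labels}
For any linearly independent $g_{1},\ldots,g_{r}\in\F_{2}^{n}$, the labels of $G_{g_{1}},\ldots,G_{g_{r}}$ together form an $\eps$-biased string.
\end{lemma}

\begin{proof}
It suffices to treat the standard basis of $\F_{2}^{n}$, since the other cases are surjective linear images of that one. First ignore the replacement of $L$, and let $x_{1},\ldots,x_{n}$ be its columns. Since $A$ is symmetric, a nonzero linear test has the form
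\[
\sum_{i}(\alpha_{i}\cdot x_{i}+\beta_{i}\cdot Ax_{i})=\sum_{i}(\alpha_{i}+A\beta_{i})\cdot x_{i}.
\]
Given $A$, this has bias at most $\delta$ unless $A\beta_{i}=\alpha_{i}$ for all $i$. That can't happen if every $\beta_{i}$ is zero. If some $\beta_{i}\neq0$, then $A\mapsto A\beta_{i}$ maps the symmetric matrices onto $\F_{2}^{d}$, so it happens with probability at most $2^{-d}+\delta\leq2\delta$. Thus the bias is at most $3\delta$.

By a union bound over $g\neq0$, the matrix $L$ gets replaced with probability at most $2^{n}\cdot2\delta$. The final bias is therefore at most $(3+2^{n+2})\delta\leq\eps$.
\end{proof}

The next lemma contains everything else we need about the code. Its three parts describe a bill that is submitted zero times, once, and twice.

\begin{lemma}\label{code}
For all plaintexts $\mu,\mu',\mu''$ and a uniform seed:
\begin{enumerate}
\item[(i)] $Y_{\mu}-I$ has cost at most $\sqrt{2}\cdot2^{-n/2}$.
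\item[(ii)] $Y_{\mu}\otimes\Pi_{\mu'}-\mathbf{1}[\mu=\mu']\,\Phi$ has cost at most $2\sqrt{2}\cdot2^{-n/2}$.
\item[(iii)] $\Vert\E[Y_{\mu}\otimes\Pi_{\mu'}\otimes\Pi_{\mu''}]\Vert\leq4\cdot2^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we have $Y_{\mu}-I=\sum_{g\neq0}\pm G_{g}^{\tp}$. By Lemma \ref{labels} each term is of kind (P), so the cost is at most $2^{n}\sqrt{2\eps}=\sqrt{2}\cdot2^{-n/2}$.

For (ii), expand
\[
Y_{\mu}\otimes\Pi_{\mu'}=2^{-n}\sum_{g,g'}(-1)^{g\cdot\overline{\mu}+g'\cdot\overline{\mu'}}\,G_{g}^{\tp}\otimes G_{g'}.
\]
A term with $g\neq g'$ is of kind (P): on $d$ qubits if one index is zero, and on $2d$ qubits otherwise, since distinct nonzero vectors over $\F_{2}$ are linearly independent. These terms cost at most $2^{n}\sqrt{2\eps}=\sqrt{2}\cdot2^{-n/2}$ in total. By (\ref{epr}), the terms with $g=g'$ sum to the projector onto those Bell states $\ket{\Phi_{e}}$ such that
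\[
[(Lg,ALg),e]=g\cdot(\overline{\mu}+\overline{\mu'})\quad\text{for all }g.
\]
For $e=0$, this holds exactly when $\mu=\mu'$. For $e\neq0$, it fixes the value of an $\eps$-biased $n$-bit string, so it holds with probability at most $2^{-n}+\eps\leq2\cdot2^{-n}$. After subtracting $\mathbf{1}[\mu=\mu']\Phi$, we're left with an operator of kind (D) and cost $\sqrt{2}\cdot2^{-n/2}$.

For (iii), the operator is $2^{-2n}\sum\pm G_{g}^{\tp}\otimes G_{g'}\otimes G_{g''}$. Averaging over $z$ removes every term with $g+g'+g''\neq0$. Of the $2^{2n}$ terms that remain, at most $3\cdot2^{n}$ have a zero index, and these contribute at most $3\cdot2^{-n}$.

Let $X$ be any other remaining term. Its label is $(v,v',v+v')$, where $(v,v')$ is $\eps$-biased. So the map $\mathcal{N}(M):=\E[XMX]$ fixes the $4^{d}$ Paulis $P_{e}\otimes P_{e}\otimes P_{e}$, and multiplies each other Pauli by a number in $[-\eps,\eps]$. A pure state $\psi$ on $3d$ qubits has squared Hilbert--Schmidt overlap at most $8^{-d}$ with each normalized Pauli. Hence
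\[
\left(\Tr(\psi\E X)\right)^{2}\leq\E\left[\Tr(\psi X)^{2}\right]=\langle\psi,\mathcal{N}(\psi)\rangle\leq\eps+\frac{4^{d}}{8^{d}}\leq2\eps.
\]
So $\Vert\E X\Vert\leq\sqrt{2\eps}\leq2^{-n}$, and these terms contribute at most $2^{-n}$ in total.
\end{proof}

\subsection{Independent Seeds\label{INDEP}}

In this subsection $h$ is a uniformly random function from nonces to seeds. It's convenient to analyze a \textit{patched bank}, which behaves like the real one, except that once it has accepted a nonce twice, it rejects that nonce forever after. The patch is only for the analysis, and we'll remove it at the end.

Consider one nonce. By appending dummy requests whose replies are discarded, we can assume that it's used for exactly one encryption and exactly $T$ decryptions. A \textit{script} $\pi=(\mu;a_{1},\ldots,a_{T})$ lists the plaintext that was encrypted and the answers to the decryptions, at most two of which differ from $\bot$. To a script and a seed we associate the operator
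\[
M_{\pi}(\kappa):=Y_{\mu}\otimes F_{1}\otimes\cdots\otimes F_{T}
\]
on $d$-qubit registers $R,B_{1},\ldots,B_{T}$. Here $F_{i}:=\Pi_{a_{i}}$ if $a_{i}\neq\bot$. If $a_{i}=\bot$, then $F_{i}:=I$ when two acceptances precede $i$, and $F_{i}:=I-\Pi$ otherwise.

The bank can \textit{act out} a script without knowing the seed. At the encryption request, it aborts the experiment unless the plaintext is $\mu$. Otherwise it prepares $d$ EPR pairs, hands over one half of each, and keeps the other halves in $R$. At the $i^{th}$ decryption request, it puts the submitted qubits in $B_{i}$ and answers $a_{i}$.

Now take any procedure that interacts with the bank, and any set $J$ of nonces. For scripts $\vec{\pi}=(\pi_{s})_{s\in J}$, let $W_{\vec{\pi}}$ be the joint state of the procedure's output and the bank's registers $Q$ when these scripts are acted out. Aborted runs are dropped, so $\Tr W_{\vec{\pi}}\leq1$. This state doesn't depend on the seeds of the nonces in $J$. The output with the patched bank is exactly
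\begin{equation}
\sum_{\vec{\pi}}\Tr_{Q}\Big[W_{\vec{\pi}}\bigotimes_{s\in J}M_{\pi_{s}}(h(s))\Big].\label{scripts}
\end{equation}
Indeed, by (\ref{epr}), the factor $Y_{\mu}$ turns the EPR halves into an encryption of $\mu$. The factor $F_{i}$ selects the branch in which the $i^{th}$ answer is $a_{i}$. Nothing else touches these registers, so it makes no difference that the factors are applied at the end.

Let $\Phi^{(i)}$ denote $\Phi$ on the registers $R,B_{i}$. We'll compare $M_{\pi}(\kappa)$ with the seed-independent operator
\[
M_{\pi}^{0}:=\begin{cases}
I-\sum_{i}\Phi^{(i)} & \text{if every answer is }\bot,\\
\Phi^{(i)} & \text{if }a_{i}=\mu\text{ and every other answer is }\bot,\\
0 & \text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{cost}
The operators $M_{\pi}(\kappa)-M_{\pi}^{0}$ have costs at most $c_{\pi}$, where $\sum_{\pi}c_{\pi}\leq\nu/2$.
\end{lemma}

\begin{proof}
Fix $\mu$, and let a superscript $(i)$ on a projector mean that it acts on $B_{i}$. The projectors $\Pi^{(i)}$ commute, so inclusion--exclusion gives
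\begin{align*}
\prod_{i}(I-\Pi^{(i)}) & =I-\sum_{i}\Pi^{(i)}+H, & 0 & \preceq H\preceq\sum_{i<i'}\Pi^{(i)}\Pi^{(i')},\\
\prod_{i'\neq i}(I-\Pi^{(i')}) & =I-H_{i}, & 0 & \preceq H_{i}\preceq\sum_{i'\neq i}\Pi^{(i')}.
\end{align*}
Put $V_{i,\mu'}:=Y_{\mu}\otimes\Pi_{\mu'}^{(i)}-\mathbf{1}[\mu=\mu']\Phi^{(i)}$. There are three cases.

If the script has no acceptance, then
\[
M_{\pi}-M_{\pi}^{0}=(Y_{\mu}-I)-\sum_{i,\mu'}V_{i,\mu'}+Y_{\mu}\otimes H.
\]
If its only acceptance is $a_{i}=\mu'$, then
\[
M_{\pi}-M_{\pi}^{0}=V_{i,\mu'}-Y_{\mu}\otimes\Pi_{\mu'}^{(i)}H_{i}.
\]
If it has two acceptances, at $i$ and $i'$, then $M_{\pi}^{0}=0$ and $0\preceq M_{\pi}\preceq Y_{\mu}\otimes\Pi_{a_{i}}^{(i)}\Pi_{a_{i'}}^{(i')}$.

We treat the terms containing $H$ or $H_{i}$, and all of the third case, as kind (B). Over all scripts with this $\mu$, their upper bounds contain at most $2T^{2}4^{\ell}$ operators of the form in Lemma \ref{code}(iii). So with $x:=T2^{\ell}2^{-n/2}\leq1/8$, they cost at most $8x^{2}\leq x$. What remains is one copy of $Y_{\mu}-I$ and two copies of each $V_{i,\mu'}$, which by Lemma \ref{code} cost at most $5\sqrt{2}\,x$. The total is less than $10x$. Summing over $\mu$ gives $10\cdot2^{\ell}x=\nu/2$.
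\end{proof}

Fix an $S$-bounded adversary, padded so that it makes exactly $T$ requests. Let $\omega_{t}(h)$ be its state after round $t$ with the patched bank. This is a block-diagonal matrix, with a $2^{S}\times2^{S}$ block for each record. The final state $\omega_{T}(h)$ is just a probability distribution.

\begin{lemma}\label{decay}
For uniform $h$, every $J\subseteq[N]$, and every $t\leq T$,
\[
\E\Vert\omega_{t}^{J}\Vert_{1}\leq\eps^{-S/(2d)}\nu^{|J|}\qquad\text{and}\qquad\E\Vert\omega_{T}^{J}\Vert_{1}\leq\nu^{|J|}.
\]
\end{lemma}

\begin{proof}
Apply (\ref{scripts}) to the procedure that runs the adversary for $t$ rounds, and that answers requests for nonces outside $J$ by itself, using independent uniform seeds. By the definition of $\omega_{t}^{J}$,
\[
\omega_{t}^{J}(h)=\sum_{\vec{\pi}}\Tr_{Q}\Big[W_{\vec{\pi}}\bigotimes_{s\in J}\left(M_{\pi_{s}}(h(s))-\E M_{\pi_{s}}\right)\Big].
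\]
By convexity, replacing each $\E M_{\pi_{s}}$ by $M_{\pi_{s}}(\kappa_{s}')$, for fresh independent seeds $\kappa_{s}'$, can only increase the expected norm. The factor for $s$ then has cost at most $2c_{\pi_{s}}$, and the factors are independent. Now apply the Wallet Lemma to the block of $W_{\vec{\pi}}$ for each record. The traces of these blocks sum to at most $1$, so
\[
\E\Vert\omega_{t}^{J}\Vert_{1}\leq\eps^{-S/(2d)}\sum_{\vec{\pi}}\prod_{s\in J}2c_{\pi_{s}}\leq\eps^{-S/(2d)}\nu^{|J|}.
\]
When $t=T$ the output has no qubits, so we can take $S=0$ in the Wallet Lemma.
\end{proof}

This is the only place where we use the memory bound. The classical record is free because the Wallet Lemma is applied to each record separately.

Next we check that with independent seeds, the bank is nearly ideal.

\begin{lemma}\label{ideal}
$\Vert\omega_{T}^{\emptyset}-\mathcal{I}\Vert_{1}\leq N\nu$.
\end{lemma}

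\begin{proof}
We switch the nonces one at a time, from the patched bank with a uniform seed to the ideal bank. It suffices to show that one switch changes the output by at most $\nu$. Regard the adversary and the handling of all other nonces as a single procedure with classical output. By (\ref{scripts}), Lemma \ref{cost}, and the Wallet Lemma with $S=0$, the output before the switch is within $\nu/2$ of
\begin{equation}
\sum_{\pi}\Tr_{Q}[W_{\pi}M_{\pi}^{0}].\label{middle}
\end{equation}

The ideal bank's tests act only on $Q$, so they too can be postponed. Split $W_{\pi}$ according to the number $i_{0}$ of decryptions that came before the encryption. Then the output after the switch is given by (\ref{middle}) with each $\Phi^{(i)}$ replaced by $\Psi_{i}$, the POVM element for the ideal bank to accept at decryption $i$.

If $i>i_{0}$, then $\Psi_{i}=K_{i}^{\dagger}\Phi^{(i)}K_{i}$, where $K_{i}:=(I-\Phi^{(i-1)})\cdots(I-\Phi^{(i_{0}+1)})$. Removing the factors of $K_{i}$ one at a time and using (\ref{epr}), we get $\Vert\Phi^{(i)}K_{i}-\Phi^{(i)}\Vert\leq T2^{-d}$. Hence $\Vert\Psi_{i}-\Phi^{(i)}\Vert\leq2T2^{-d}$.

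If $i\leq i_{0}$, then $\Psi_{i}=0$. But in that case $B_{i}$ was submitted before the EPR pairs were created. So $R$ is maximally mixed and independent of $B_{i}$, and $\Phi^{(i)}$ has expectation $4^{-d}$.

Either way, replacing one occurrence of $\Phi^{(i)}$ changes (\ref{middle}) by at most $2T2^{-d}$. There are $2T\cdot2^{\ell}$ occurrences, so the total change is at most $4T^{2}2^{\ell-d}\leq\nu/2$.
\end{proof}

\subsection{A Short Key\label{SHORT}}

We're now ready to let $h$ be the actual key, which is only $j$-wise independent. The function $\omega_{t}(h)$ is defined for every $h$, and its components $\omega_{t}^{J}$ are still defined using the uniform distribution.

\begin{lemma}[Truncation Lemma]\label{trunc}
If $h$ is $j$-wise independent, then $\E\Vert\omega_{T}-\omega_{T}^{<j}\Vert_{1}\leq3\cdot2^{-3\lambda}$.
\end{lemma}

\begin{proof}
Round $t$ acts on the adversary's state by a quantum operation $\Lambda_{t}=\sum_{s}\Lambda_{t,s}$. Here $\Lambda_{t,s}$ is the branch in which the request has nonce $s$. It's completely positive, doesn't increase the trace, and depends on $h$ only through $h(s)$. (Whether the patch applies can be read off from the record.) For every $h$,
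\[
\omega_{t}-\omega_{t}^{<j}=\Lambda_{t}\left(\omega_{t-1}-\omega_{t-1}^{<j}\right)+\sum_{s}\Gamma_{t,s},\qquad\text{where}\quad\Gamma_{t,s}:=\Lambda_{t,s}\,\omega_{t-1}^{<j}-\left(\Lambda_{t,s}\,\omega_{t-1}\right)^{<j}.
\]
Since $\Lambda_{t}$ doesn't increase the trace norm, and $\omega_{0}$ doesn't depend on $h$,
\begin{equation}
\Vert\omega_{T}-\omega_{T}^{<j}\Vert_{1}\leq\sum_{t,s}\Vert\Gamma_{t,s}\Vert_{1}.\label{telescope}
\end{equation}

Fix $t$ and $s$, and write $\omega:=\omega_{t-1}$. For each set $K$ not containing $s$, consider
\[
f_{K}:=\Lambda_{t,s}\left(\omega^{K}+\omega^{K\cup\{s\}}\right).
\]
This function depends only on the coordinates in $K\cup\{s\}$, and $\E_{s'}f_{K}=0$ for all $s'\in K$. So it has at most two Efron--Stein components: $\E_{s}f_{K}$ at the set $K$, and the remainder at $K\cup\{s\}$. If $|K|\leq j-2$, then both terms of $\Gamma_{t,s}$ include all of $f_{K}$. If $|K|\geq j$, then neither includes any of it. Only $|K|=j-1$ survives:
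\[
\Gamma_{t,s}=\sum_{K\not\ni s,\ |K|=j-1}\left(\Lambda_{t,s}\,\omega^{K}-\E_{s}f_{K}\right).
\]

Each summand depends on at most $j$ values of $h$, so its expected norm is the same as if $h$ were uniform. By Lemma \ref{decay}, that expected norm is at most
\[
2\E\Vert\omega^{K}\Vert_{1}+\E\Vert\omega^{K\cup\{s\}}\Vert_{1}\leq3\,\eps^{-S/(2d)}\nu^{j-1}.
\]
There are at most $N^{j-1}$ summands. So by (\ref{params}) and $j-1\geq8S/d+2$, the expectation of (\ref{telescope}) is at most
\[
3\,TN\,\eps^{-S/(2d)}(N\nu)^{j-1}\leq3\cdot2^{5\lambda}\cdot2^{\frac{3nS}{2d}}\cdot2^{-\frac{8nS}{5d}-\frac{2n}{5}}\leq3\cdot2^{-3\lambda}.
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{channel}]
A component $\omega_{T}^{J}$ with $|J|<j$ has the same expected norm under our key as under a uniform $h$. So Lemma \ref{decay} gives
\[
\E\Vert\omega_{T}^{<j}-\omega_{T}^{\emptyset}\Vert_{1}\leq\sum_{J\neq\emptyset}\nu^{|J|}=(1+\nu)^{N}-1\leq2N\nu.
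\]
Combining this with Lemmas \ref{ideal} and \ref{trunc},
\[
\E\Vert\omega_{T}(h)-\mathcal{I}\Vert_{1}\leq3\cdot2^{-3\lambda}+3N\nu\leq2^{-2\lambda}.
\]

It remains to remove the patch. For each fixed key, the real and patched banks behave identically until some nonce is accepted twice. That event appears in the record, and has probability zero under $\mathcal{I}$. So with the patched bank its probability is at most $\frac{1}{2}\Vert\omega_{T}(h)-\mathcal{I}\Vert_{1}$, and this bounds the variation distance between the real and patched outputs. By the triangle inequality, the variation distance between the real output and $\mathcal{I}$ is at most $\Vert\omega_{T}(h)-\mathcal{I}\Vert_{1}$, whose expectation we just bounded.
\end{proof}

\section{Lower Bound\label{LB}}

We now show that the key can't be made asymptotically shorter. Write $F(\rho,\sigma):=\Vert\sqrt{\rho}\sqrt{\sigma}\Vert_{1}$ for the fidelity, and measure entropy in bits.

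\begin{theorem}[Fawzi and Renner \cite{fr}]\label{frthm}
For every state $\rho_{KBC}$, there is a quantum operation $\mathcal{T}$ from $B$ to $BC$ such that
\[
F\left(\rho_{KBC},\mathcal{T}(\rho_{KB})\right)\geq2^{-\operatorname{I}(K;C|B)/2}.
\]
\end{theorem}

The idea is that some bill carries little information about the key beyond what the earlier bills carry, and such a bill can be manufactured from the earlier ones.\medskip

\begin{proof}[Proof of Theorem \ref{lower}]
Let $K$ be the key, and let $B_{1},\ldots,B_{w+1}$ be genuine bills, including their serial numbers. Since $K$ is a classical $m$-bit string, the chain rule gives
\[
\sum_{i=0}^{w}\operatorname{I}(K;B_{i+1}\,|\,B_{1}\cdots B_{i})=\operatorname{I}(K;B_{1}\cdots B_{w+1})\leq m.
\]
Choose an $i$ whose term is at most $m/(w+1)$. Theorem \ref{frthm} gives an operation that turns $i$ bills into $i+1$ alleged bills, whose joint state with the key has fidelity at least $2^{-m/(2(w+1))}$ with that of $i+1$ genuine bills.

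The counterfeiter requests $i$ bills, applies this operation, measures the serial numbers, and submits the results one at a time. Measuring the serial numbers doesn't change genuine bills, so it can't lower the fidelity. The first submission is made in the same round as the operation. So the counterfeiter keeps at most $wd\leq S$ qubits between rounds, and it makes at most $2w+1\leq2^{\lambda}$ requests.

Let $p$ be the probability that all $i+1$ submissions are accepted, and let $p_{0}$ be the corresponding probability for genuine bills. By assumption, $p\leq2^{-\lambda}$ and $p_{0}\geq1-2^{-\lambda}$. Since fidelity can't decrease under measurement,
\[
2^{-m/(2(w+1))}\leq\sqrt{pp_{0}}+\sqrt{(1-p)(1-p_{0})}\leq2\cdot2^{-\lambda/2}.
\]
Rearranging gives $m\geq(\lambda-2)(w+1)$.
\end{proof}

If the bills are classical, then this attack needs no quantum memory at all, and we can take $w=2^{\lambda-1}-1$. So with classical bills the key has to be exponentially long even when $S=0$.

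\section{Open Problems\label{OPEN}}

We've determined the key length needed for private-key quantum money against bounded quantum memory, up to a constant factor, over the range of parameters in Theorems \ref{main} and \ref{lower}. Here are three directions for further work.\bigskip

\textbf{(1) Tight Constants.} Can one achieve $m=(1+o(1))\lambda w$ when $\lambda$ and $w$ are large? Our bills also have at least $81\lambda$ qubits, which is surely far more than necessary. For encryption, can ciphertexts have $(1+o(1))\ell$ qubits when $\ell$ is much larger than $\lambda$?\bigskip

\textbf{(2) Simpler Bills.} Our bills are entangled stabilizer states, whereas Wiesner's are product states. How little entanglement is enough for a short key? One could also ask whether the scheme stays secure if the bank hands back the post-measurement state of every bill it tests, including those it rejects. Our proof uses the fact that the bank keeps them.\bigskip

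\textbf{(3) Other Uses of Pseudorandom Functions.} In effect, we replaced a pseudorandom function by a low-degree polynomial, by making sure that its values reach the adversary only inside states that are useless unless stored. The Truncation Lemma needs just two things: the decay in Lemma \ref{decay}, and that each request involves one value of the function. Which other protocols can be treated in the same way? The most interesting case would be protocols between parties who distrust each other, since there no single party can be relied on to hold the key.

\end{document}
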